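\documentclass[pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\msd}{\langle x^2\rangle}
\begin{document}

\title{Richardson diffusion by reaction noise: a ballistic barrier and a transition for waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The equation $\partial_t\psi=h\partial_x^2\psi+w\psi$ is considered on the line. The noise $w$ is real, Gaussian, stationary and white in time, and its spectral density has an exponential moment. For $h>0$ the normalized solution has been proposed to obey Richardson's law $\msd\sim t^3$. We let $h$ be complex and study the normalized intensity $|\psi|^2/\|\psi\|^2$ of compactly supported initial packets of finite energy. If ${\rm Re}\,h>0$, the averaged mean squared displacement (MSD) is $O(t^2)$. If $h$ is imaginary, the noise is weak, and its correlations are $O(|x|^{-\theta})$ with $\theta>2/3$, then Richardson's law holds with an explicit nonrandom coefficient. Weakness cannot be dropped, and $2/3$ cannot be lowered. For imaginary $h\neq0$ and either strong noise or correlations bounded below by a power law with $\theta<2/3$, the MSD of a Baire-generic packet exceeds every power of $t$ along a sequence of times, with probability tending to one.
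\end{abstract}

\maketitle

\textit{Introduction.-}
A light beam in a fluctuating medium can spread faster than ballistically \cite{levi}. For a quantum particle in a real potential that is white in time, the averaged mean squared displacement (MSD) grows as $t^3$ \cite{jk,flm,hkos}, which is the law found by Richardson for turbulent dispersion \cite{richardson}. Iomin \cite{iomin} suggested that a random \emph{reaction rate} has the same effect. From a comb model of a spiny dendrite he obtained the equation
\begin{equation}\label{model}
\partial_t\psi=h\partial_x^2\psi+w(x,t)\psi\,,
\end{equation}
where $w$ is real, centered and Gaussian, with covariance $C(x-x')\delta(t-t')$ and
\begin{equation}
C(x)=\int S(k)\cos kx\,dk\,,\qquad D=\int k^2S(k)\,dk\,.
\end{equation}
The solution is normalized separately for each realization of the noise. An extremal-path argument then led to the MSD $2h^2Dt^3$.

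Here we ask how far this law can be carried. For $h>0$ it cannot hold at large times. In that case Eq.~\eqref{model} describes a directed polymer, for which the bound $3/4$ on the wandering exponent is known \cite{mejane,lacoin}. A short argument that excludes $t^3$ is recalled below. These arguments use positivity of the solution. They do not apply to complex $h$, which connects diffusion with the wave dynamics that motivated Ref.~\cite{iomin}. For imaginary $h$, Eq.~\eqref{model} describes a paraxial beam in a medium with random gain and loss.

Throughout, $S\geq0$ is even and $\int e^{\beta|k|}S(k)dk<\infty$ for some $\beta>0$. The time unit is chosen so that $C(0)=1$. Thus large $|h|$ means weak noise and small $|h|$ means strong noise. The basic example is
\begin{equation}\label{example}
C(x)=(1+x^2)^{-\theta/2}=\frac{1}{\Gamma(\theta/2)}\int_0^\infty s^{\theta/2-1}e^{-s}e^{-sx^2}ds\,,\qquad\theta>0\,.
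\end{equation}
For this example, and for compactly supported packets of finite energy, our results on the normalized intensity are as follows. Any positive real part of $h$ makes the spreading at most ballistic (Theorem 1). For $h=ia$ with $|a|$ large and $\theta>2/3$, the ratio $\msd/t^3$ converges in mean to $4a^2D/3$ (Theorem 2). For $h=ia\neq0$ with $|a|$ small or $\theta<2/3$, no power of $t$ bounds the MSD of a generic packet (Theorem 3).

The exact results of Refs.~\cite{jk,flm,hkos} concern unitary evolution, where the averaged density matrix obeys a closed equation. Fourth moments of the unitary problem have been analyzed in scaling limits \cite{gs,gk}, and static random loss has been studied on lattices \cite{weidemann}. In the present problem one must divide by a random norm, and control it for all times at a fixed noise strength. We show that in the regime of Theorem 2 the norm, corrected by a deterministic factor, has a positive limit. Such weak disorder is familiar for polymers in three or more dimensions \cite{bolthausen}, but is absent in one \cite{lacoin}. It occurs here because the noise itself separates two copies of the packet as $t^{3/2}$. The closest precedent we know is the transition of stiff directed lines, found by replica and numerical methods by Boltz and Kierfeld \cite{bk}. There the path weights are positive and the $t^{3/2}$ wandering is present without noise. To our knowledge, Theorems 1--3 are new.

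\textit{Normalized solution.-}
Write $dW=w\,dt$. The It\^o and Stratonovich solutions of Eq.~\eqref{model} differ only by deterministic factors from the solution of the It\^o equation
\begin{equation}\label{ito}
d\psi=\left(h\partial_x^2-\tfrac12\right)\psi\,dt+\psi\,dW\,,\qquad h_1={\rm Re}\,h\geq0\,.
\end{equation}
These factors cancel upon normalization, so we use Eq.~\eqref{ito} and write $\psi_t=U_t\psi_0$. Let $\|\cdot\|$ be the $L^2$ norm, $p=-i\partial_x$, and $|\psi|_n=\|(1+x^2+p^2)^{n/2}\psi\|$. The last norm is equivalent to $\|\psi\|+\|x^n\psi\|+\|p^n\psi\|$. In each of these norms, multiplication by the noise is a bounded linear map into Hilbert--Schmidt operators. Hence Eq.~\eqref{ito} has a unique mild solution, with finite moments and the strong Markov property \cite{dpz}. It\^o identities are obtained for Schwartz data and extended by density.

We define
\begin{equation}
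M_t=\|\psi_t\|^2,\qquad \rho_t=\frac{|\psi_t|^2}{M_t}\,,\qquad \msd_t=\int x^2\rho_t\,dx\,,\qquad Q_t=\iint C(x-y)\rho_t(x)\rho_t(y)\,dx\,dy\,.
\end{equation}
Unless stated otherwise, $M_0=1$. It\^o's formula gives
\begin{equation}\label{mass}
dM=-2h_1\|p\psi\|^2dt+2M\,dZ\,,
\end{equation}
where $Z$ is a martingale with quadratic variation $\int Q\,dt$ and $0\le Q\leq1$. For $h_1=0$ the mass is therefore a strictly positive martingale. We denote by $\mathcal H$ the set of nonzero $H^1$ functions supported in $[-1,1]$, with the $H^1$ topology. The average over the noise is $\E$, and $K$ denotes constants that do not depend on time.

Before going on, consider the original setting of Ref.~\cite{iomin}: $h>0$, $\psi_0=\delta$, and the density $\psi/\int\psi$. For the It\^o solution of Eq.~\eqref{model}, $\E\psi$ is the heat kernel and $\E\log\int\psi\geq-t/2$. Two applications of Jensen's inequality give
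\begin{equation}\label{real}
\E\,\frac{\int x^2\psi}{\int\psi}\leq8ht\left[\log\E\int e^{x^2/8ht}\psi-\E\log\int\psi\right]\leq4ht\,(t+\log2)\,.
\end{equation}
The extremal-path argument misses this bound because the path obeys conditions at both ends. It depends on the whole history of the noise, so the force along it cannot be treated as white.

\textit{Ballistic barrier.-}
Let $h$ be complex with $h_1>0$, and let $\psi_0\in\mathcal H$. To imitate Eq.~\eqref{real} we need a lower bound on the mass. The danger is that the noise moves the packet to ever higher wave numbers, where it decays superexponentially. This question has been treated for equations on a torus, by following a spectral median \cite{hr,hpry}. We use instead the quantities
\begin{equation}
V=\int e^{-\beta|p|}|\hat\psi(p)|^2dp\,,\qquad\Phi=\log\frac MV\geq0\,,
\end{equation}
where $\hat\psi$ is the unitary Fourier transform. Let $\Lambda_\nu$ and $\Lambda_\mu$ be the second moments of the probability densities $\nu=|\hat\psi|^2/M$ and $\mu=e^{\Phi-\beta|p|}\nu$.

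For a linear functional $\ell$, the quadratic variation of $\ell(dW)$ is $\int S(k)|\ell(e^{ikx})|^2dk\,dt$. For the martingale part of $dV$,
\[
|\ell(e^{ikx})|\leq\int\left(e^{-\beta|p|}+e^{-\beta|p+k|}\right)|\hat\psi(p)\hat\psi(p+k)|\,dp\leq2V\cosh(\beta k/2)\,B(k)\,,
\]
where $B(k)=\int\sqrt{\mu(p)\mu(p+k)}\,dp\leq1$. Therefore the drift of $\log V$ is at least $-2h_1\Lambda_\mu+b$, with
\begin{equation}\label{b}
b=\int S(k)\left[\int e^{\beta|p|-\beta|p+k|}\mu(p)\,dp-1-2\cosh^2(\beta k/2)B(k)^2\right]dk\,,\qquad|b|\leq K\,.
\end{equation}
By Eq.~\eqref{mass}, the drift of $\log M$ is at most $-2h_1\Lambda_\nu$. Both logarithms have bounded rates of quadratic variation.

Let $X$ and $Y$ be independent, distributed as $|p|$ under $\nu$ and $\mu$ respectively, and let $\mathsf E$ denote their expectation. Exchanging the two variables on $\{X<Y\}$ gives
\begin{equation}\label{swap}
\Lambda_\nu-\Lambda_\mu=\mathsf E\left[(X^2-Y^2)(1-e^{-\beta(X-Y)});X>Y\right]\geq\tfrac12\mathsf E\left[|X^2-Y^2|(1-e^{-\beta|X-Y|})\right].
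\end{equation}
Put $c_1=\frac12\int S(k)(\cosh\beta k-1)dk>0$. We claim that, for all $H^1$ functions with sufficiently large $\Phi$,
\begin{equation}\label{drift}
2h_1(\Lambda_\nu-\Lambda_\mu)+b\geq c_1\,.
\end{equation}
Suppose this fails along a sequence with $\Phi\to\infty$. Then expression \eqref{swap} stays bounded. Since $\mathsf Ee^{-\beta X}=e^{-\Phi}$, we have $X\to\infty$ in probability, and Eq.~\eqref{swap} forces $X-Y\to0$ in probability. By independence there are numbers $m\to\infty$ such that $Y-m\to0$ in probability. Thus $\mu$ concentrates in shrinking neighborhoods of $\pm m$, and $B(k)\to0$ for every $k\neq0$. The inner integral in Eq.~\eqref{b}, symmetrized in $k$, tends to $\cosh\beta k$. Dominated convergence gives $b\to2c_1$. As $\Lambda_\nu\geq\Lambda_\mu$, this is a contradiction.

The drift of $\Phi$ is therefore bounded above, and is at most $-c_1$ when $\Phi$ is large. Hence the drift of $\Phi^3$ is at most $K-c_1\Phi^2$. If $\tau_j$ is the first time that $V\leq1/j$, we obtain
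\[
\E\int_0^{t\wedge\tau_j}\Phi^2ds\leq K(1+t)\,,
\]
uniformly in $j$. Splitting the integral for $\Lambda_\mu$ at $|p|=(\Phi+2)/\beta$ shows that $\Lambda_\mu\leq2(\Phi+2)^2/\beta^2$. The lower bound on the drift of $\log V$ now gives $\E\log V_{t\wedge\tau_j}\geq-K(1+t)$. Since $\E V_{t\wedge\tau_j}\leq1$, Fatou's lemma for the negative part shows that $V$ never vanishes, and that
\begin{equation}\label{lyap}
\E\log M_t\geq\E\log V_t\geq-K(1+t)\,.
\end{equation}

Next, let $\omega>0$ be a bounded weight with $|\omega'|\leq2|\alpha|\omega$. Integration by parts yields
\[
\frac{d}{dt}\E\int\omega|\psi|^2\leq\E\int\omega\left(-2h_1|\psi'|^2+4|\alpha h||\psi\psi'|\right)\leq\frac{2|h|^2\alpha^2}{h_1}\,\E\int\omega|\psi|^2.
\]
Taking truncations of $e^{2\alpha x}$, we find $\E\int e^{2\alpha x}|\psi_t|^2\leq\exp(2|\alpha|+2|h|^2\alpha^2t/h_1)$. Average this over a centered Gaussian $\alpha$ of variance $c_2/2t$, where $c_2=h_1/4|h|^2$. The result is $\E\int e^{c_2x^2/t}|\psi_t|^2\leq K$ for $t\geq1$. By Jensen's inequality, $c_2\E\msd_t/t\leq\log K-\E\log M_t$. Together with Eq.~\eqref{lyap}, this proves the first result.

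\textbf{Theorem 1.} \emph{If ${\rm Re}\,h>0$ and $\psi_0\in\mathcal H$, then $\E\msd_t\leq Kt^2$ for all $t\geq1$, where $K$ depends on $h$, $S$ and $\psi_0$.}

\textit{Ambiguity function.-}
From now on $h=ia$ with $a$ real. By complex conjugation we may take $a\geq0$. We introduce
\begin{equation}
A_t(u,q)=\int\psi_t(x+u/2)\overline{\psi_t(x-u/2)}\,e^{-iqx}dx\,.
\end{equation}
This function is continuous, and $|A_t|\leq A_t(0,0)=M_t$. It\^o's formula gives $dA=-[2aq\partial_u+1-C(u)]A\,dt+dm$, where $m$ is a martingale with
\begin{equation}\label{qv}
d[m,\bar m](u,q)=4\int S(k)\cos^2(ku/2)\,|A(u,q-k)|^2dk\,dt\,.
\end{equation}
Put $\Omega_\tau=\Omega_\tau(u,q)=\int_0^\tau[1-C(u-2aqs)]ds\geq0$. Integration along characteristics gives, for $r\leq t$,
\begin{equation}\label{mild}
A_t(u,q)=e^{-\Omega_{t-r}}A_r\big(u-2aq(t-r),q\big)+\int_r^te^{-\Omega_{t-s}}dm_s\big(u-2aq(t-s),q\big)\,.
\end{equation}

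In particular $\E A_t=e^{-\Omega_t}A_0(u-2aqt,q)$, just as in the unitary problem \cite{jk,hkos}. Let $P_t$ be the compound Poisson process with jump rate one and jump density $S$. The case $q=0$ says that $\E|\hat\psi_t|^2$ is $|\hat\psi_0|^2$ convolved with the law of $P_t$. The case $u=0$ says that $\E|\psi_t|^2$ is the freely evolved intensity convolved with the law of $2a\int_0^tP_sds$. The $j$th cumulant of this integral is $(2a)^jt^{j+1}(j+1)^{-1}\int k^jS\,dk$. Consequently
\begin{equation}\label{annealed}
\E\|x\psi_t\|^2=\kappa t^3+\|(x+2atp)\psi_0\|^2,\qquad\kappa=\tfrac43a^2D\,,
\end{equation}
and, with constants that are uniform for bounded $a$,
\begin{equation}\label{moments}
\E\|x^n\psi_t\|^2\leq K_n(1+t)^{3n}|\psi_0|_n^2\,,\qquad\E\|p^n\psi_t\|^2\leq K_n(1+t)^n|\psi_0|_n^2\,.
\end{equation}
These formulas hold at every noise strength. They do not determine $\msd_t$, which involves division by $M_t$.

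To control the mass we use $G_t=\E|A_t|^2$. It has the self-transform property known from radar theory,
\begin{equation}\label{dual}
G_t(v,\lambda)=\frac1{2\pi}\iint G_t(u,q)\,e^{i(\lambda u-vq)}du\,dq\,.
\end{equation}
To verify it, do the $q$ integral by Plancherel's theorem. In the variables $x\pm u/2$ the remaining integral factors as $A\bar A$.

\textit{Richardson diffusion.-}
We now assume that the correlation function has a majorant
\begin{equation}\label{hyp}
|C(x)|\leq C_*(x)=\int S_*(k)\cos kx\,dk\,,\qquad\int S_*(k)\left(1+|k|^{-2/3}\right)dk<\infty\,,
\end{equation}
with $S_*\geq0$ even. This holds whenever $C(x)=O(|x|^{-\theta})$ with $\theta>2/3$. Indeed, one takes a multiple of function \eqref{example} for $C_*$, and notes that the spectral average of $|k|^{-2/3}$ for $e^{-sx^2}$ is proportional to $s^{-1/3}$. Define the overlap
\begin{equation}
I(t)=\frac1{2\pi}\iint C_*(u)G_t(u,q)\,du\,dq=\E\iint C_*(x-y)|\psi_t(x)|^2|\psi_t(y)|^2dx\,dy\,.
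\end{equation}
The main step is to show that $\int_0^\infty I\,dt\to0$ as $a\to\infty$, uniformly over all $\psi_0\in L^2$ with $\|\psi_0\|=1$. Fix $T$ and put $\Theta=1+4\int_0^TI\,dt<\infty$. Until this step is complete, constants depend only on $S$ and $S_*$.

Let $S*G$ denote convolution in the second argument. Equation \eqref{dual} gives $S*G_t\leq I(t)$ everywhere. Also $G_0\leq1$ and $\iint G_0=2\pi$. From Eqs.~\eqref{qv} and \eqref{mild} and the It\^o isometry,
\begin{equation}\label{duhamel}
G_t(u,q)\leq e^{-2\Omega_t}G_0(u-2aqt,q)+4\int_0^te^{-2\Omega_\tau}(S*G_{t-\tau})(u-2aq\tau,q)\,d\tau\,.
\end{equation}

We need two bounds on the damping factor. The mean of $\cos k(u-2aqs)$ over $s\in[0,\tau]$ is at most $|\sin y/y|$, where $y=kaq\tau$. Since $1-|\sin y/y|\geq\min(1,y^2)/7$,
\begin{equation}\label{damp1}
e^{-2\Omega_\tau}\leq\exp\left[-\gamma\tau\min(1,a^2q^2\tau^2)\right],\qquad\gamma=\tfrac27\int S(k)\min(1,k^2)\,dk\,.
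\end{equation}
The integral of the right side over $\tau>0$ is at most $K(1+|aq|^{-2/3})$. Thus Eq.~\eqref{duhamel} implies
\begin{equation}\label{point}
\int_0^T\sup_uG_t(u,q)\,dt\leq K\left(1+|aq|^{-2/3}\right)\Theta\,.
\end{equation}

For the second bound, note that $C\le1$ and $C$ vanishes at infinity. So there is $R\geq1$ such that every segment on which the mean of $C$ is at least $1/2$ lies in $[-R,R]$. Hence either $2\Omega_\tau\geq\tau$, or $|u|\leq R$ and $|aq\tau|\leq R$. Using Eq.~\eqref{damp1} in the latter case, we get
\begin{equation}\label{damp2}
e^{-2\Omega_\tau}\leq e^{1-\tau}+\mathbf 1_{\{\tau\geq1,\,|u|\leq R\}}\,e^{-\gamma a^2q^2\tau^3/R^2}.
\end{equation}
The integral of the last term over $u$, $q$ and $\tau$ is at most $Ka^{-1}\int_1^\infty\tau^{-3/2}d\tau$.

Insert Eq.~\eqref{damp2} in Eq.~\eqref{duhamel}, multiply by $C_*(u)/2\pi$, and integrate over $u$, $q$ and $t\leq T$. With the last term of Eq.~\eqref{damp2} we use $G_0\leq1$ and $S*G\leq I$. This gives
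\begin{equation}\label{split}
\int_0^TI\,dt\leq K\left(\Theta/a+J_0+J_1\right),
\end{equation}
where
\begin{align*}
J_0&=\frac1{2\pi}\iint F(u,aq)G_0(u,q)\,du\,dq\,,\qquad F(u,q)=\int_0^\infty e^{-t}C_*(u+2qt)\,dt\,,\\
J_1&=\int_0^\infty d\tau\,e^{-\tau}\int_0^T\frac{dt}{2\pi}\iiint G_t(u,q)S(k)\,C_*\big(u+2a\tau(q+k)\big)\,du\,dq\,dk\,.
\end{align*}

The bounded function $F$ vanishes at infinity in the plane. Indeed, for any fixed $L$, the measure $e^{-t}dt$ of $\{t:|u+2qt|\leq L\}$ tends to zero as $|u|+|q|\to\infty$. Thus the set $\{F>\vep\}$ has finite area for each $\vep>0$, and
\[
J_0\leq\vep+\frac{C_*(0)}{2\pi a}\,{\rm area}\{F>\vep\}\,.
\]
In $J_1$ we insert the Fourier representation of $C_*$ and apply Eq.~\eqref{dual}, followed by Eq.~\eqref{point}:
\begin{align*}
J_1&=\int_0^\infty d\tau\,e^{-\tau}\int_0^Tdt\int S_*(\lambda)\,C(2a\tau\lambda)\,G_t(-2a\tau\lambda,\lambda)\,d\lambda\\
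&\leq K\Theta\int S_*(\lambda)\left(1+|a\lambda|^{-2/3}\right)\int_0^\infty e^{-\tau}|C(2a\tau\lambda)|\,d\tau\,d\lambda\,.
\end{align*}
By condition \eqref{hyp} and dominated convergence, the last double integral tends to zero as $a\to\infty$. Equation \eqref{split} therefore reads $\int_0^TI\,dt\leq\delta(a)\Theta$, where $\delta(a)\to0$ does not depend on $T$ or $\psi_0$. Choose $a$ so large that $\delta\leq2^{-14}$. Then
\begin{equation}\label{overlap}
\int_0^\infty I(t)\,dt\leq2\delta\,,
\end{equation}
which completes the main step.

By Eq.~\eqref{mass}, $\E(M_t-1)^2\leq4\int_0^\infty I\,dt\leq8\delta$. So $M_t$ converges almost surely and in $L^2$ to a limit $M_\infty$ of mean one. Doob's inequality shows that the mass ever falls to $1/2$ with probability at most $32\delta\leq2^{-9}$. This bound holds for every initial state. By linearity and the strong Markov property, the mass falls to $2^{-n}$ with probability at most $2^{-9n}$. Hence $M_\infty>0$, and
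\begin{equation}\label{negative}
\E\sup_tM_t^{-8}<\infty\,,\qquad\E\|U_t\chi\|^4\leq2\|\chi\|^4\quad\text{for all }\chi\in L^2.
\end{equation}

To find the profile, put $u=0$ and $q=\lambda t^{-3/2}$ in Eq.~\eqref{mild}. The stochastic integral has mean square at most $4\int_r^\infty I\,ds$. At fixed $r$ and $t\to\infty$, the factor $A_r$ tends to $M_r$. Also $\Omega_{t-r}\to\kappa\lambda^2/2$, because $1-C(x)\sim Dx^2/2$ near zero. Letting $r\to\infty$ afterwards, we get
\begin{equation}\label{clt}
A_t(0,\lambda t^{-3/2})\to M_\infty e^{-\kappa\lambda^2/2}\quad\text{in }L^2(\Prob)\,.
\end{equation}
Division by $M_t$ shows that the law of $x/t^{3/2}$ under $\rho_t$ converges weakly, in probability, to the centered Gaussian law of variance $\kappa$.

It remains to pass to the MSD. Assume $|\psi_0|_1<\infty$. For each $L$, the integral $\int\min(x^2/t^3,L)|\psi_t|^2dx$ is bounded by $LM_t$. It thus converges in $L^1(\Prob)$ to $\kappa_LM_\infty$, where the Gaussian averages $\kappa_L$ increase to $\kappa$. The remaining part of $\|x\psi_t\|^2/t^3$ is nonnegative, and its mean tends to $\kappa-\kappa_L$ by Eq.~\eqref{annealed}. Therefore $\|x\psi_t\|^2/t^3\to\kappa M_\infty$ in $L^1(\Prob)$, and $\msd_t/t^3\to\kappa$ in probability.

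Finally, realizations with small mass do not spoil the average. Keep $M_t=\|U_t\psi_0\|^2$ fixed and consider the linear map $\chi\mapsto U_t\chi$. By Eqs.~\eqref{negative} and \eqref{moments},
\[
\E\left[M_t^{-4}\|U_t\chi\|^2\right]\leq K|\chi|_0^2\,,\qquad\E\|x^2U_t\chi\|^2\leq Kt^6|\chi|_2^2\qquad(t\geq1)\,.
\]
In the Hermite basis, each $|\chi|_n$ is a weighted $\ell^2$ norm. The Stein--Weiss theorem \cite{sw} states that two weighted $L^2$ bounds for a linear map imply the bound in which the weights and constants are replaced by their geometric means. Hence $\E[M_t^{-2}\|x\psi_t\|^2]\leq Kt^3$, so that $\E[\msd_t/t^3;M_t<\eta]\leq K\eta$. On the complementary event, $\msd_t/t^3$ is bounded by the uniformly integrable family $\|x\psi_t\|^2/(\eta t^3)$. We have proved the following.

\textbf{Theorem 2.} \emph{Under condition \eqref{hyp} there is $a_1<\infty$ with the following property. If $h=ia$, $|a|\geq a_1$ and $0<|\psi_0|_1<\infty$ (in particular, if $\psi_0\in\mathcal H$), then}
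\begin{equation}\label{richardson}
\lim_{t\to\infty}\E\left|\frac{\msd_t}{t^3}-\frac43a^2D\right|=0\,.
\end{equation}
\emph{Moreover, $M_t$ has a positive limit almost surely, and the law of $x/t^{3/2}$ under $\rho_t$ converges weakly, in probability, to the centered Gaussian law of variance $4a^2D/3$.}

The power $|k|^{-2/3}$ is also necessary for survival of the mass. Let $a$ be arbitrary and $|\psi_0|_1<\infty$, and suppose $\Prob(M_\infty>0)>0$. Since $\log M_t=2Z_t-2\int_0^tQ\,ds$, the mass tends to zero when $\int_0^\infty Q\,ds=\infty$. So for some $\eta>0$ the event $\mathcal B=\{\inf M_t\geq\eta,\ \int_0^\infty Q\,ds\leq1/\eta\}$ has positive probability. The squared modulus of the characteristic function of $\rho_t$ is at least $1-k^2\msd_t$. By Eq.~\eqref{annealed}, for $t\geq1$,
\[
\E[Q_t;\mathcal B]\geq\int S(k)\left[\Prob(\mathcal B)-Kk^2t^3/\eta\right]_+dk\,.
\]
Integration over $t$ gives $\int S(k)|k|^{-2/3}dk<\infty$. When $C\geq0$ one may take $C_*=C$ in condition \eqref{hyp}. In that case this integral test is necessary and sufficient for survival of the mass at weak noise.

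\textit{Strong or long-range noise.-}
We first show, in two situations, that for each $\varphi\in C_c^\infty$ with $\|\varphi\|=1$,
\begin{equation}\label{decay}
\lim_{t\to\infty}t^n\,\E\|U_t\varphi\|=0\quad\text{for every }n\,.
\end{equation}

Suppose that $C(x)\geq c_0(1+|x|)^{-\theta}$ with $c_0>0$ and $0<\theta<2/3$, and let $a$ be arbitrary. We follow the fractional moment argument for polymers \cite{csy}. By Eq.~\eqref{mass}, $f(s)=\E\sqrt{M_s}$ obeys $f'=-\frac12\E[\sqrt M\,Q]$. Fix $t$, and put $R=t^\zeta$ with $3/2<\zeta<1/\theta$ and $\alpha=\frac12c_0(1+2R)^{-\theta}$. Then $Q\geq2\alpha(1-2\int_{|x|>R}\rho)$. For $s\leq t$ this gives
\[
f'\leq-\alpha(f-2\vep)\,,\qquad\vep^2=\sup_{s\leq t}\E\int_{|x|>R}|\psi_s|^2dx\,.
\]
Thus $f(t)\leq e^{-\alpha t}+2\vep$. The product $\alpha t$ grows as a positive power of $t$, and Eq.~\eqref{moments} gives $\vep^2\leq K_nt^{(3-2\zeta)n}$ for every $n$. This proves Eq.~\eqref{decay}.

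Now let $S$ be arbitrary and $a$ small. We adapt the coarse graining of Ref.~\cite{cv}, with coherent states in place of lattice sites. For $z=(y,v)$ put $\chi_z(x)=e^{ivx}\chi(x-y)$. Galilean covariance reads
\begin{equation}\label{galilei}
(U_t\chi_z)(x)=e^{i(vx-av^2t)}(U_t^z\chi)(x-y-2avt)\,,
\end{equation}
where $U^z$ is driven by the noise $w(x+y+2avt,t)$, which has the same law as $w$. Let $g=\pi^{-1/4}e^{-x^2/2}$, and use the resolution of the identity $\chi=\int(g_z,\chi)g_z\,dz/2\pi$. The norm
\[
\|\chi\|_\sharp=\int|(g_z,\chi)|\,\frac{dz}{2\pi}\geq\|\chi\|
\]
is invariant under $\chi\mapsto\chi_z$. By linearity and Eq.~\eqref{galilei}, $\E\|U_T\chi\|_\sharp\leq r\|\chi\|_\sharp$ with $r=\E\|U_Tg\|_\sharp$. Independence of successive time intervals gives $\E\|U_{nT}\varphi\|\leq r^n\|\varphi\|_\sharp$. Since $\E\|U_t\varphi\|$ is nonincreasing, it suffices to achieve $r<1$.

We have $(x+ip)g_z=(y+iv)g_z$, so $\int|z|^4|(g_z,\chi)|^2dz\leq K|\chi|_2^2$. Split the integral for $r$ at $|z|=T^4$ and apply the Cauchy--Schwarz inequality to both parts. With Eq.~\eqref{moments}, for $a\leq1$ and $T\geq1$,
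\[
r\leq K\left(T^4\,\E\|U_Tg\|+T^{-1}\right).
\]
At $a=0$ the solution is $g^0_T=g\,e^{W(x,T)-T}$, and $\E\|g_T^0\|_{L^1}=Ke^{-T/2}$. Nash's inequality $\|\chi\|^3\leq K\|\chi\|_{L^1}^2\|\chi'\|$ and H\"older's inequality give $\E\|g_T^0\|\leq KT^{1/6}e^{-T/3}$. The difference $U_tg-g_t^0$ solves Eq.~\eqref{ito} with the source $ia\partial_x^2g_t^0$. The flow conserves the mean square norm, so
\[
\E\|U_Tg-g_T^0\|\leq a\int_0^T\left(\E\|p^2g_s^0\|^2\right)^{1/2}ds\leq KaT^2.
\]
Altogether $r\leq K(T^5e^{-T/3}+aT^6+T^{-1})$. Choosing first $T$ large and then $a_0>0$ small, we have $r<1$ for all $a\leq a_0$. This proves Eq.~\eqref{decay} again.

We now convert Eq.~\eqref{decay} into growth of the MSD, for $a>0$. The idea is that many faint, fast components of a packet sample independent noises. Their total mass stays near its mean, while the mass of the main component decays. For each integer $n\geq1$, let
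\[
\mathcal F_n=\left\{\psi_0\in\mathcal H:\ \Prob\big(\msd_t\leq t^n\big)\geq1/n\ \text{ for all }t\geq n\right\}.
\]
By Eq.~\eqref{moments} and $M_t>0$, the MSD is continuous in probability as a function of $\psi_0\in\mathcal H$. So $\mathcal F_n$ is closed. Suppose it has an interior point. Being invariant under scalar multiplication, it then contains a ball of radius $2\vep$ about some $\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|=1$. Fix an integer $L$ and put
\begin{equation}
\psi_0=\varphi+\frac{\vep}{\sqrt L}\sum_{j=1}^L\frac{e^{ijvx}}{jv}\,\varphi\,.
\end{equation}
As $v\to\infty$, the $H^1$ norm of $\psi_0-\varphi$ tends to $\vep$. Thus $\psi_0\in\mathcal F_n$ for large $v$.

Fix $t\geq n$, and let $\varphi_j=U_t^{(0,jv)}\varphi$ for $0\leq j\leq L$. By Eq.~\eqref{galilei}, the $j$th component of $\psi_t$ is a multiple of $\varphi_j$, modulated and translated by $2ajvt$. The components move infinitely far apart as $v\to\infty$, while the law of each $\varphi_j$ stays fixed. Therefore, up to errors that vanish in probability,
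\[
M_t=\|\varphi_0\|^2,\qquad\|x\psi_t\|^2=\|x\varphi_0\|^2+\frac{4a^2\vep^2t^2}{L}\sum_{j=1}^L\|\varphi_j\|^2.
\]
The noises driving $\varphi_j$ and $\varphi_l$ are jointly Gaussian, with cross covariance $C(x-x'+2a(j-l)vs)\delta(s-s')$. For $j\neq l$ this tends to zero against test functions. Each $\|\varphi_j\|^2$ can be approximated in $L^1$, uniformly in $v$, by bounded continuous functions of finitely many test integrals of its noise. Hence these variables converge jointly in law to independent copies of $\|U_t\varphi\|^2$, which has mean one.

Let $v\to\infty$ and then $L\to\infty$ in the inequality that defines $\mathcal F_n$. The law of large numbers yields
\[
\Prob\left(\|U_t\varphi\|^2\geq4a^2\vep^2t^{2-n}\right)\geq1/n\qquad\text{for all }t\geq n\,.
\]
This contradicts Eq.~\eqref{decay}. So every $\mathcal F_n$ is nowhere dense, and Baire's theorem gives the last result.

\textbf{Theorem 3.} \emph{For every $S$ there is $a_0>0$ such that the following holds. Let $h=ia\neq0$, and suppose that either $|a|\leq a_0$, or $C(x)\geq c_0(1+|x|)^{-\theta}$ with $c_0>0$ and $0<\theta<2/3$. Then for every $\psi_0$ in a dense $G_\delta$ subset of $\mathcal H$ there are nonrandom times $t_n\geq n$ with}
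\begin{equation}
\Prob\left(\msd_{t_n}>t_n^{\,n}\right)>1-1/n\,,\qquad n=1,2,\dots
\end{equation}

\textit{Discussion.-}
Reaction noise can produce Richardson diffusion of a normalized packet, but within Eq.~\eqref{model}, and for packets in $\mathcal H$, it does so only on the line ${\rm Re}\,h=0$. There the coefficient in Eq.~\eqref{richardson} is that of a randomly accelerated classical particle. It agrees with Eq.~(12) of Ref.~\cite{iomin} after $h$ is replaced by $|h|$, since the time integrals in that equation evaluate to $4h^2Dt^3/3$. For noise satisfying condition \eqref{hyp}, Theorems 2 and 3 establish a transition in one dimension: all packets in $\mathcal H$ obey the same $t^3$ law at weak noise, while generic packets obey no power bound at strong noise. The unnormalized average \eqref{annealed} shows no trace of this transition.

Several questions remain open. The exponent in Theorem 1 is not claimed to be optimal. We have not shown that there is a single critical value of $|a|$, nor determined the MSD at $\theta=2/3$. The growth in Theorem 3 is obtained from faint high-frequency components, so that theorem does not describe a prescribed smooth packet or the bulk of the intensity. A planar waveguide with random gain and loss, in which the propagation distance plays the role of time, would be a natural system in which to study these questions.

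\begin{thebibliography}{99}
\bibitem{levi} L. Levi, Y. Krivolapov, S. Fishman, and M. Segev, Nature Phys. \textbf{8}, 912 (2012).
\bibitem{jk} A. M. Jayannavar and N. Kumar, Phys. Rev. Lett. \textbf{48}, 553 (1982).
\bibitem{flm} W. Fischer, H. Leschke, and P. M\"uller, Phys. Rev. Lett. \textbf{73}, 1578 (1994).
\bibitem{hkos} P. D. Hislop, K. Kirkpatrick, S. Olla, and J. Schenker, \emph{Transport of a quantum particle in a time-dependent white-noise potential}, arXiv:1807.08317.
\bibitem{richardson} L. F. Richardson, Proc. R. Soc. London A \textbf{110}, 709 (1926).
\bibitem{iomin} A. Iomin, \emph{Richardson diffusion in neurons}, Phys. Rev. E \textbf{100}, 010104(R) (2019).
\bibitem{mejane} O. M\'ejane, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{40}, 299 (2004).
\bibitem{lacoin} H. Lacoin, Ann. Probab. \textbf{39}, 139 (2011).
\bibitem{gs} J. Garnier and K. S{\o}lna, Arch. Ration. Mech. Anal. \textbf{220}, 37 (2016).
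\bibitem{gk} Y. Gu and T. Komorowski, \emph{Gaussian fluctuations from random Schr\"odinger equation}, arXiv:2005.14591.
\bibitem{weidemann} S. Weidemann, M. Kremer, S. Longhi, and A. Szameit, \emph{Non-Hermitian Anderson transport}, arXiv:2007.00294.
\bibitem{bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{123}, 529 (1989).
\bibitem{bk} H.-H. Boltz and J. Kierfeld, Phys. Rev. E \textbf{86}, 060102(R) (2012).
\bibitem{dpz} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. (Cambridge University Press, 2014).
\bibitem{hr} M. Hairer and T. Rosati, \emph{Spectral gap for projective processes of linear SPDEs}, arXiv:2307.07472.
\bibitem{hpry} M. Hairer, S. Punshon-Smith, T. Rosati, and J. Yoo, \emph{Lower bounds on the top Lyapunov exponent for linear PDEs driven by the 2D stochastic Navier--Stokes equations}, arXiv:2411.10419.
\bibitem{sw} E. M. Stein and G. Weiss, Trans. Amer. Math. Soc. \textbf{87}, 159 (1958).
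\bibitem{csy} F. Comets, T. Shiga, and N. Yoshida, Bernoulli \textbf{9}, 705 (2003).
\bibitem{cv} F. Comets and V. Vargas, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{2}, 267 (2006).
\end{thebibliography}

\end{document}
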